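# Adaptive SharpBalance attains the optimal aggregation rate

Claude

*Autonomous unpublished manuscript*

## Abstract

SharpBalance (Lu et al., 2024) applies sharpness-aware minimization (SAM) to each ensemble member only on the samples that are sharpest for the other members. Its existing theory replaces this rule by random subsets and treats linear models. We analyze the adaptive rule itself, for finite classes of $M$ nonlinear networks, with training idealized as global minimization. An exact identity shows that the rule subtracts a diversity bonus from a sharpness-aware risk.

Consider regression with noisy labels, bounded outputs and gradient norms, and first-order SAM. We prove that the ensemble's sharpness-aware risk exceeds that of the best network by $O(\log(M/\delta)/n)$ with probability $1-\delta$. This holds for the original top-$k$ union rule and any fixed number $m\ge2$ of members, if the radius is small and gradient norms are Lipschitz in the predictions. A variant that applies the rule to one member of a large enough ensemble needs no Lipschitz condition. The rate is minimax optimal. In the worst case, collapsed ensembles cannot beat its square root, and neither can data-independent subsets once $\delta\le n^{-1/4}$.

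For a proportional version of the rule and any bounded loss, every equilibrium is within a factor $(m+1)/(m-1)$ of the largest variance of per-sample sharpness attainable at its sharpness-aware training loss.

## 1 Introduction

Flat minima and diverse members are two common explanations for the accuracy of deep ensembles. Lu et al. (2024) found that they conflict: SAM (Foret et al., 2021) improves each member but makes the members more alike. Their remedy, SharpBalance, ranks the training samples by their sharpness for each member. Every member then applies SAM to the union of the *other* members' top-ranked samples, and ordinary training to the rest.

The accompanying theory studies linear models trained on random blocks of data. It leaves open why sharpness is measured on the other members, whether the added diversity improves generalization, and how close the resulting trade-off is to optimal. We address these questions without assuming that the model class is convex or contains the target.

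**Collapse is costly.** A nonconvex class can contain very different networks with almost equal risk. An ensemble whose members agree must commit to one of them, and pays an error of order $n^{-1/2}$. Random sharpness-aware sets do not remove this error at high confidence, because one misleading sample misleads every member.

**The adaptive rule rewards disagreement.** A network pays the largest sharpness penalty on its own sharpest samples. When it is charged on another network's sharpest samples, it receives a discount. Under label noise, this discount is at least a constant times the squared distance between their predictions. It absorbs the sampling error, and averaging the members recovers the accuracy given up to earn it.

The main results are the following.

- **Lower bounds:** Theorem 1 shows that excess risk and diversity cannot both be small in the worst case, and that data-independent sets are suboptimal.
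- **Optimal generalization:** In the regression setting of Section 2, Theorem 2 proves the optimal rate for the top-$k$ union rule, with a small radius and a Lipschitz condition. Theorem 3 removes that condition for a variant that trains only two networks.
- **Optimal balance:** For a proportional rule, Theorem 4 compares every equilibrium with the best possible trade-off. Theorem 5 extends the fast rate to exact per-sample SAM and exp-concave losses, under a separation condition.

Related work is discussed in Appendix A.

## 2 Background

**Preliminaries.** The samples $z_i=(x_i,y_i)$, $i\le n$, are i.i.d. We write $P$ and $P_n$ for population and empirical averages, and $\|\cdot\|$ for the $L^2$ norm under the law of $x$. The networks $f_\theta$ range over a finite set $\Theta$ of size $M\ge2$. For $p$ weights of fixed precision, $\log M=O(p)$. For $\delta\in(0,1)$, put
$$\epsilon=\log(M/\delta)/n,\qquad G_\theta(x)=\|\nabla_\theta f_\theta(x)\|_2 .$$
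Sections 2 and 3 assume the following.

- **(A1)** $|f_\theta|\le1$ and $1\le G_\theta\le\Gamma$. An output bias guarantees $G_\theta\ge1$.
- **(A2)** The conditional density of the label satisfies $\nu^{-1}e^{-\nu y^2}\le p(y\mid x)\le \nu e^{-y^2/\nu}$.

Any bounded regression function with Gaussian noise satisfies (A2). The law of $x$ is arbitrary.

**Sharpness metric.** For the loss $\ell=\frac12(y-f_\theta(x))^2$, the per-sample sharpness of Lu et al. is the Fisher trace
$$s_\theta(z)=\|\nabla_\theta\ell\|_2^2=G_\theta(x)^2(y-f_\theta(x))^2 .$$
Fix $k\in(0,1)$ with $kn$ an integer. Let $\hat S_\theta$ index the $kn$ samples with the largest $s_\theta$. Its population counterpart is $A_\theta=\{s_\theta>\tau_\theta^2\}$, where $\tau_\theta>0$ is defined by $P(A_\theta)=k$.

**Sharpness-aware minimization.** The unnormalized SAM gradient $\nabla\ell(\theta+\rho\nabla\ell)$ equals $\nabla(\ell+\frac\rho2 s_\theta)$ to first order in $\rho$. We use this first-order objective, multiplied by two, and assume $0<\rho\le1/(4\Gamma^2)$. Training on all the data with SAM on a subset has empirical and population objectives
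$$\hat F(\theta,S)=P_n(y-f_\theta)^2+\frac\rho n\sum_{i\in S}s_\theta(z_i),\qquad F(\theta,A)=P\big[(y-f_\theta)^2+\rho s_\theta\mathbf 1_A\big].$$
The *sharpness-aware risk* is the test loss plus the sharpness penalty on the worst fraction $k$ of test points:
$$\Psi(\theta)=F(\theta,A_\theta)=\max_{P(A)=k}F(\theta,A).$$
Let $\theta^*$ minimize $\Psi$ over $\Theta$, with value $\Psi^*$. Let $\hat\Psi(\theta)=\hat F(\theta,\hat S_\theta)$.

**Ensembling and diversity.** These quantities depend only on the *profile* $v=(f,G)$, so they are defined for every measurable $v$ with values in $[-1,1]\times[1,\Gamma]$. An ensemble $\theta_1,\dots,\theta_m$ has the average profile $\bar v=(\bar f,\bar G)$. Here $\bar G(x)$ is the largest first-order change in its output when each member moves by a unit vector. In particular, copying a network does not change $\Psi$. Diversity is the prediction variance
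$$\mathbb D=\frac1m\sum_j\|f_{\theta_j}-\bar f\|^2,$$
and $\hat{\mathbb D}$ is its value on the training inputs.

**SharpBalance.** Start from arbitrary members. One *sweep* performs, for $j=1,\dots,m$ in turn,
$$\theta_j\leftarrow\arg\min_{\theta\in\Theta}\hat F\Big(\theta,\bigcup_{l\ne j}\hat S_{\theta_l}\Big).$$
Stop after the first sweep $t\ge2$ with $\hat{\mathbb D}_{t-1}\le2\hat{\mathbb D}_t+1/n$. Until then the diversity halves at each sweep, so at most $3+\log_2n$ sweeps occur. The choice of sets is exactly that of Lu et al. The sweeps and the stopping rule are our model of training.

## 3 Theoretical Analysis of the Adaptive Rule

**The cost of low diversity.** An *ensemble method* is any rule, possibly randomized, that maps the data to finitely many members of $\Theta$. It may know $\delta$.

**Theorem 1 (Limits of collapsed and non-adaptive ensembles).** *There are absolute constants $c,C>0$ with the following property. Let $M=2^p$, $\delta\le1/16$ and $p+\log(1/\delta)\le n$. All problems below have $G_\theta\equiv1$ and $\nu=7$.*

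*(a) There is a class on which every ensemble method, for some distribution, has $\Psi(\bar v)-\Psi^*\ge c\epsilon$ with probability at least $2\delta$.*

*(b) There is a class on which every ensemble method, for some distribution, has*
$$\Psi(\bar v)-\Psi^*+C\,\mathbb D\ge c\sqrt\epsilon$$
*with probability at least $2\delta$.*

*(c) Let $M=2$, $n\ge C$ and $\delta\le n^{-1/4}$. There is a problem with the following property. If each $\theta_j$ minimizes $\hat F(\cdot,S_j)$, and $(S_1,\dots,S_m)$ is independent of the data, then $\Psi(\bar v)-\Psi^*\ge c\sqrt\epsilon$ with probability at least $\delta$.*

Members that share an objective with a unique minimizer have $\mathbb D=0$, so (b) gives them the slow rate. Part (c) allows any number of members, any set sizes, and any dependence between the sets.

**What adaptivity adds.** For a profile $v$ and a set $A$, define
$$B(v,A)=P\big[\,|s_v-\tau_v^2|\,\mathbf 1_{A\triangle A_v}\big]\ge0 .$$
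The product $(s_v-\tau_v^2)(\mathbf 1_A-\mathbf 1_{A_v})$ equals $-|s_v-\tau_v^2|\mathbf 1_{A\triangle A_v}$. Taking expectations gives the exact identity
$$F(v,A)=\Psi(v)-\rho B(v,A)+\rho\tau_v^2\,(P(A)-k).\tag{1}$$
If $A=A_{v'}$ is another member's sharp set, the last term vanishes. Lemma 1 below shows that $B(v,A_{v'})\ge c\|f-f'\|^2$. So the member minimizes its sharpness-aware risk minus a reward for disagreeing with $v'$.

**Theorem 2 (Diversity and risk of SharpBalance).** *Assume (A1), (A2) and*
$$\|G_\theta-G_{\theta'}\|\le K\|f_\theta-f_{\theta'}\|\quad\text{for all }\theta,\theta'\in\Theta.\tag{A3}$$
*Fix $m\ge2$. There are $\rho_0,C>0$, depending only on $\nu,k,\Gamma,K,m$, such that the following holds for $\rho\le\rho_0$. With probability at least $1-\delta$, for every initialization, the output of SharpBalance satisfies*
$$\Psi(\bar v)\le\Psi^*-\frac{\mathbb D}{16}+\frac{C\epsilon}{\rho},\tag{2}$$
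*and, for every $\theta\in\Theta$,*
$$\max_j\|f_{\theta_j}-f_\theta\|^2\le C\Big(\mathbb D+\frac{\Psi(\theta)-\Psi^*}{\rho}+\frac{\epsilon}{\rho^2}\Big).\tag{3}$$

The problems in Theorem 1 satisfy (A3) with $K=0$. Hence, for fixed $\rho$, the rate in (2) is optimal in $n$, $M$ and $\delta$, and adaptivity is needed to reach it. Condition (A3) also holds with $K=0$ when SAM and sharpness involve only a linear head on learned features of fixed norm.

Inequality (3) makes diversity an error bar: if the members agree, they are close to the best network. Conversely, if two distant networks are nearly optimal and $n$ is large, the members must disagree. By (2), the ensemble then beats every single network.

The gain can be large in ordinary test loss too. Take the constant predictors $\pm1$, labels $y\sim N(\mu,1)$ with $0<\mu\le c\rho$, and $m=2$. For large $n$, (3) forces $\bar f=0$, whose excess squared loss is $\mu^2$. With data-independent sets, both members converge to $+1$, whose excess squared loss is $(1-\mu)^2$.

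**Removing the Lipschitz condition.** In a general architecture, networks with equal predictions can have different gradient norms, so (A3) can fail. It is then enough to apply the rule to one member.

**Theorem 3 (One adaptive member suffices).** *Assume (A1) and (A2). Let $\theta_1=\dots=\theta_{m-1}$ minimize $\hat\Psi$, and let $\theta_m$ minimize $\hat F(\cdot,\hat S_{\theta_1})$. There are $m_0,C$, depending only on $\nu,k,\Gamma,\rho$, such that for $m\ge m_0$, with probability at least $1-\delta$,*
$$\Psi(\bar v)\le\Psi^*+Cm\epsilon .$$

With $m=m_0$, retraining one member of a collapsed ensemble changes its worst-case rate from $\sqrt\epsilon$ to $\epsilon$. The proofs of Theorems 1–3 are in Appendix B.

## 4 Optimal Balance with a Proportional Rule

We now drop (A1)–(A3) and the restriction on $\rho$. Let $\ell$ be any loss with values in $[0,1]$, and use exact per-sample sharpness:
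$$a_\theta(z)=\ell(f_\theta(x),y),\qquad b_\theta(z)=\sup_{\|\xi\|_2\le\rho}\ell(f_{\theta+\xi}(x),y)-a_\theta(z).$$
Let $b_{-j}$ be the average of $b_{\theta_l}$ over $l\ne j$. Member $j$ applies SAM to a sample $z$ with probability $q+\lambda b_{-j}(z)$, where $q\ge0$, $\lambda>0$ and $q+\lambda\le1$. Its expected objective is
$$P_n\big[a_\theta+(q+\lambda b_{-j})b_\theta\big].$$
An *equilibrium* is an ensemble in which every member minimizes its expected objective.

The sharpness-aware loss is now $\Lambda_\theta=a_\theta+qb_\theta+\frac\lambda2b_\theta^2$. For a distribution $\pi$ on $\Theta$, we measure diversity by $V(\pi)=P_n\operatorname{Var}_{\theta\sim\pi}(b_\theta)$.

**Theorem 4 (Near-optimal trade-off).** *Let $m\ge2$ and let $a_\theta,b_\theta$ be arbitrary $[0,1]$-valued functions. Equilibria exist on every dataset. Let $\hat\pi$ be uniform on the members of any equilibrium. Every $\pi$ with $\mathbb E_\pi P_n\Lambda_\theta\le\mathbb E_{\hat\pi}P_n\Lambda_\theta$ satisfies*
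$$V(\pi)\le\frac{m+1}{m-1}V(\hat\pi).$$
*In this generality the factor cannot be improved.*

So three members come within a factor of two of every ensemble, of any size, whose members have at most the same average sharpness-aware training loss.

For the averaged predictor, define $a_E$, $b_E$ and $\Lambda_E$ in the same way, letting each member be perturbed by its own vector of norm at most $\rho$.

**Theorem 5 (Fast rate for exact SAM).** *Suppose that, on a convex set containing all perturbed outputs, $\ell\in[0,1]$ and $e^{-\eta\ell(\cdot,y)}$ is concave, with $0<\eta\le1$. Suppose also that*
$$P(a_\theta-a_{\theta'})^2\le K'\,P(b_\theta-b_{\theta'})^2\quad\text{for all }\theta,\theta'.\tag{4}$$
*Let $0<\gamma\le q$, $q+\lambda\le1-\gamma$ and $m-1\ge24\lambda/(\eta\gamma)$. With probability at least $1-\delta$, every equilibrium satisfies*
$$P\Lambda_E\le\min_\theta P\Lambda_\theta+\frac{C(1+K')}{\min(\lambda,\eta\gamma)}\,\epsilon,$$
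*where $C$ is absolute.*

*These hypotheses on the loss hold for $\ell=(y-f)^2/4$, with $\eta=1/2$ and $K'=C\nu^2/\rho^2$, whenever the networks have an output bias, labels and perturbed outputs lie in $[-1,1]$, and $p(y\mid x)\le\nu$.*

The proofs are in Appendix C.

## 5 Conclusion

Choosing samples by the other members' sharpness acts as an explicit reward for diversity. Under our assumptions, this reward yields the optimal high-probability rate against the best network. Collapsed ensembles and data-independent sets cannot match that rate.

**Limitations.** Training is modeled as global minimization. The rates are informative only when $\log M\ll n$, so they do not cover interpolating networks. They concern sharpness-aware risk on the training distribution, and the constants are not optimized. Theorems 2 and 3 use first-order SAM and squared loss. For cross-entropy with bounded logits, condition (4) remains an assumption. We report no experiments.

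# Appendix

## A Related work

**Ensembling.** The gain from averaging is the ambiguity term of Krogh and Vedelsby (1995). Negative correlation learning (Liu and Yao, 1999) adds a diversity reward by hand, whereas (1) derives one from sample selection. Training a learner on another's hard examples is an idea from boosting; see Avnimelech and Intrator (1999) for regression.

**Aggregation.** The rate $\log M/n$ is due to Tsybakov (2003), and the slow rate of selection rules is classical (Juditsky et al., 2008). Parts (a) and (b) of Theorem 1 adapt these lower bounds to $\Psi$.

Several purpose-built procedures attain $\log(M/\delta)/n$. They include the star algorithm (Audibert, 2007), Q-aggregation (Dai et al., 2012; Lecué and Rigollet, 2014; Mourtada et al., 2023) and sequential methods (van der Hoeven et al., 2023). Exponential weights are optimal in expectation (Høgsgaard et al., 2026).

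The star algorithm and greedy Q-aggregation are the closest precedents. From them, and from Liang et al. (2015), we take the idea of absorbing sampling error in a negative quadratic term. Our contribution is to show that SharpBalance's selection rule creates such a term, although no member's objective contains the loss of an averaged predictor.

**Sharpness and generalization.** Lu et al. (2024) compute diversity and bound sharpness for linear models on random blocks. Bui et al. (2024) give a sharpness-aware upper bound on ensemble loss. Du et al. (2022) select samples by a network's own sharpness, which resembles minimizing $\hat\Psi$. The threshold representation behind (1) is that of Rockafellar and Uryasev (2000). We know of no earlier risk guarantee for selection by the other members' sharpness.

## B Proofs of Theorems in Section 3

Unless stated otherwise, $c,C>0$ depend only on $\nu,k,\Gamma,m$ and may change between lines. For two profiles, $\Delta$ denotes the difference of corresponding quantities. Put $h=\tau_v/G$ and
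$$d(v,v')^2=\|\Delta f\|^2+\|\Delta G\|^2,\qquad d_0(v,v')^2=\|\Delta f\|^2+\|\Delta h\|^2 .$$
At a fixed $x$, the complement of $A_v$ is the interval $I_v=[f-h,f+h]$.

For sets $A,A'$, let $\operatorname{dist}(A,A')$ be the $L^2$ norm in $x$ of the length of the section $\{y:(x,y)\in A\triangle A'\}$. This satisfies the triangle inequality.

**Lemma 1 (Geometry of sharp sets).** *For all profiles, $c\le\tau_v\le C$, $|\Delta\tau|\le Cd$, and*
$$c\,d_0(v,v')\le\operatorname{dist}(A_v,A_{v'})\le C\,d(v,v').$$
*If $A$ is a union of between one and $m-1$ sets $A_{v_l}$, and $u=\max_ld(v,v_l)$, then*
$$\operatorname{dist}(A,A_v)+|P(A)-k|\le Cu,\qquad c\operatorname{dist}(A,A_v)^2\le B(v,A)\le Cu^2 .$$

*Proof.* Given $x$, the variable $\sqrt{s_v}=G|y-f|$ has sub-Gaussian tails and density at most $2\nu$. Its density is bounded below on every bounded interval of $(0,\infty)$. This gives $c\le\tau_v\le C$, and hence $c\le h\le C$.

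For bounded $t$, the density bound gives $|P(\sqrt{s_v}>t)-P(\sqrt{s_{v'}}>t)|\le Cd$. The lower density bound then yields $|\Delta\tau|\le Cd$, so $d_0\le Cd$.

Fix $x$ and let $w=|\Delta f|+|\Delta h|$. The set $I_v\triangle I_{v'}$ lies between corresponding endpoints of the two intervals. It therefore has length at most $2w$ and lies within $w$ of the endpoints $e_\pm$ of $I_v$. If the intervals intersect, its length is $2\max(|\Delta f|,|\Delta h|)\ge w$. Otherwise its length is $2h+2h'\ge cw$. This proves the bounds on $\operatorname{dist}(A_v,A_{v'})$.

Next, $|s_v-\tau_v^2|=G^2|y-e_-||y-e_+|$, which is at most $Cw$ on $I_v\triangle I_{v'}$. All the upper bounds follow from $A\triangle A_v\subset\bigcup_l(A_{v_l}\triangle A_v)$.

For the lower bound, each section $E$ of $A\triangle A_v$ lies in $[-C,C]$, where $p(y\mid x)\ge c$. Also $|s_v-\tau_v^2|\ge h\min_\pm|y-e_\pm|$. The points within $t$ of $\{e_-,e_+\}$ have total length at most $4t$, so $\int_E\min_\pm|y-e_\pm|\,dy\ge|E|^2/8$. Average over $x$. ∎

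**Lemma 2 (Gain from averaging).** *For any profile $v'$ and any convex combination $\bar v=\sum_j\alpha_jv_j$,*
$$F(\bar v,A_{v'})\le\sum_j\alpha_j\Big[F(v_j,A_{v'})-\tfrac18\|f_j-\bar f\|^2-c\rho\|G_j-\bar G\|^2\Big].$$
*In particular, an ensemble satisfies $\Psi(\bar v)\le\frac1m\sum_j\Psi(\theta_j)-\mathbb D/8$.*

*Proof.* Let $r=y-f$. Off $A_{v'}$, the second derivative of the integrand in direction $(\dot f,\dot G)$ is $2\dot f^2$. On $A_{v'}$ it is
$$(2+2\rho G^2)\dot f^2-8\rho Gr\dot f\dot G+2\rho r^2\dot G^2\ \ge\ (2-7\rho G^2)\dot f^2+\tfrac29\rho r^2\dot G^2,$$
because $8|G\dot f||r\dot G|\le9G^2\dot f^2+\frac{16}9r^2\dot G^2$.

We have $2-7\rho G^2\ge1/4$. Since $A_{v'}$ contains $\{|y|>C\}$, we also have $\mathbb E[r^2\mathbf 1_{A_{v'}}\mid x]\ge c$. Strong convexity at each $x$ gives the first claim. For the second, take $v'=\bar v$ and use $F(v_j,A_{\bar v})\le\Psi(v_j)$. ∎

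**Lemma 3 (Sampling error).** *Suppose $\epsilon\le c$. With probability at least $1-\delta$, the following holds for all $\theta,\theta'$ and all lists $(\theta_l)$ of at most $m-1$ networks. With $\hat S=\bigcup_l\hat S_{\theta_l}$, $A=\bigcup_lA_{\theta_l}$ and $d=d(\theta,\theta')$,*
$$|\hat F(\theta,\hat S)-\hat F(\theta',\hat S)-F(\theta,A)+F(\theta',A)|\le C(\sqrt\epsilon\,d+\epsilon),\tag{5}$$
$$|\hat\Psi(\theta)-\hat\Psi(\theta')-\Psi(\theta)+\Psi(\theta')|\le C(\sqrt\epsilon\,d+\epsilon).\tag{6}$$
*Moreover, every ensemble has $\mathbb D\le2\hat{\mathbb D}+C\epsilon$ and $\hat{\mathbb D}\le2\mathbb D+C\epsilon$.*

*Proof.* We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If $P|g|^j\le j!\,\sigma^2b^{j-2}/2$ for all $j\ge2$, then $|P_ng-Pg|\le\sigma\sqrt{2t/n}+bt/n$ with probability at least $1-2e^{-t}$. We apply it to at most $CM^{m+1}$ fixed functions, so a union bound allows $t=Cn\epsilon$. Two cases occur:

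1. If $|g|\le C(1+y^2)w(x)$ with $0\le w\le C$, then (A2) gives $|P_ng-Pg|\le C(\sqrt\epsilon\|w\|+\epsilon)$.
2. If $0\le g\le C$, then $P_ng\le2Pg+C\epsilon$ and $Pg\le2P_ng+C\epsilon$.

Case 2 with $g=(\Delta f)^2$ proves the claim about diversity, since $\mathbb D=\frac1{2m^2}\sum_{j,l}\|f_{\theta_j}-f_{\theta_l}\|^2$.

Apply case 1 to the indicators of $\{\sqrt{s_\theta}>\tau_\theta\pm C_1\sqrt\epsilon\}$. If $C_1$ is large, the lower density bound shows that fewer than $kn$ samples exceed the upper level and more than $kn$ exceed the lower one. Hence $\hat S_\theta$ and $\{i:z_i\in A_\theta\}$ differ only inside the band
$$N_\theta=\{|\sqrt{s_\theta}-\tau_\theta|\le C_1\sqrt\epsilon\}.$$
On this band $|y|\le C$, and $P(N_\theta\mid x)\le C\sqrt\epsilon$. Case 2 gives
$$P_n\big[|s_\theta-s_{\theta'}|\mathbf 1_{N_{\theta_l}}\big]\le C(\sqrt\epsilon\,d+\epsilon),\qquad P_n\big[|s_\theta-\tau_\theta^2|\mathbf 1_{N_\theta}\big]\le C\epsilon .$$

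The first bound lets us replace $\hat S$ by $\{i:z_i\in A\}$ in (5). Case 1 with $w=|\Delta f|+|\Delta G|$ then proves (5).

For (6), let $\varphi_\theta=(y-f_\theta)^2+\rho k\tau_\theta^2+\rho(s_\theta-\tau_\theta^2)_+$. Then $P\varphi_\theta=\Psi(\theta)$. Since $|\hat S_\theta|=kn$, the second band bound gives $|\hat\Psi(\theta)-P_n\varphi_\theta|\le C\epsilon$. Apply case 1 to $\varphi_\theta-\varphi_{\theta'}$ with $w=|\Delta f|+|\Delta G|+|\Delta\tau|$, and use Lemma 1. ∎

Theorems 2 and 3 are trivial when $\epsilon$ exceeds a constant, because all risks and distances are bounded. In their proofs we take $\epsilon$ small and work on the event of Lemma 3.

### B.1 Proof of Theorem 1

Here the constants are absolute. Let $x$ be uniform on the standard basis of $\mathbb R^p$, let $f_\theta(x)=\langle\theta,x\rangle$, and let $\Theta=\{\pm\alpha\}^p$. Given $x$, let $y\sim N(\mu\langle\omega,x\rangle,1)$, where $\omega\in\{\pm1\}^p$ and $0<\mu\le\alpha\le1$. Write $\bar\theta$ for the ensemble's mean weight vector. Let $\mathrm{err}$ be the fraction of coordinates where its sign differs from $\omega$, with $\operatorname{sign}0=1$.

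For a standard normal $\xi$, define
$$R_\tau(u)=\mathbb E\big[(\xi-u)^2+\rho k\tau^2+\rho((\xi-u)^2-\tau^2)_+\big].$$
This function is even, and $2\le R_\tau''\le C$ on $[-2,2]$, uniformly in $\tau$. The lower bound is convexity of the last term. The upper bound follows by differentiating the Gaussian density twice.

We have $\Psi(\bar v)=\min_\tau\frac1p\sum_iR_\tau(\bar\theta_i-\mu\omega_i)$. Also $\Psi^*\le R_\tau(\alpha-\mu)$ for every $\tau$. At the minimizing $\tau$,
$$\Psi(\bar v)-\Psi^*\ge\frac1p\sum_i\big[R_\tau(\bar\theta_i-\mu\omega_i)-R_\tau(\alpha-\mu)\big].$$
For $\alpha=\mu$, the right side is at least $\mu^2\,\mathrm{err}$.

For $\alpha=1$, we have $\mathbb D=\frac1p\sum_i(1-\bar\theta_i^2)$. Rounding $\bar\theta_i$ to its sign changes the $i$th term by at most $C(1-\bar\theta_i^2)$. After rounding, a correct sign contributes zero and a wrong sign contributes $R_\tau(1+\mu)-R_\tau(1-\mu)\ge4\mu$. Thus
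$$\Psi(\bar v)-\Psi^*\ge4\mu\,\mathrm{err}-C\mathbb D.\tag{7}$$

*Parts (a) and (b).* Put $L=\log(1/\delta)$ and $\mu=\frac14\sqrt{(p+L)/n}$. It suffices to find $\omega$ such that $\mathrm{err}\ge1/8$ with probability at least $2\delta$.

Suppose $p\ge L$. Flipping one coordinate of $\omega$ changes the law of the sample by KL divergence $2n\mu^2/p\le1/4$. By Pinsker's inequality, $\mathbb E\,\mathrm{err}\ge1/4$ for uniform $\omega$. So $\mathrm{err}\ge1/8$ has probability at least $1/8\ge2\delta$.

Suppose $p<L$. The two laws with $\omega=\pm(1,\dots,1)$ have divergence $2n\mu^2\le L/4$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-L/4}$. Apply this to the majority sign of $\bar\theta$. Under one of the laws, $\mathrm{err}\ge1/2$ with probability at least $\delta^{1/4}/4\ge2\delta$.

*Part (c).* Take $p=\alpha=\omega=1$ and $\mu=\frac14\sqrt{L/n}$, and condition on the sets. Member $j$ is the sign of a weighted mean $\bar y_j$ of the labels, with weights $1$ and $1+\rho$. Let $\bar y$ be the ordinary mean. The differences $\bar y_j-\bar y$ are centered Gaussians, independent of $\bar y$, with variance at most $\rho^2/(4n)\le1/(64n)$.

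The event $\bar y\le-\mu$ has probability $\Pr(\xi\ge\sqrt L/2)\ge2\delta$ for large $n$. Given this event, each member equals $+1$ with probability at most $e^{-32n\mu^2}=\delta^2$. By Markov's inequality, with conditional probability at least $1/2$, at most a fraction $2\delta^2$ of the members equal $+1$. Then $\mathrm{err}=1$ and $\mathbb D\le8\delta^2\le8/\sqrt n$. Since $L\ge\frac14\log n$, the right side of (7) is at least $2\mu$ for large $n$. ∎

### B.2 Proof of Theorem 2

Constants may now depend on $K$, but not on $\rho$. By (A3), $d\le C\|\Delta f\|\le Cd_0$ on $\Theta$.

*One retraining.* Suppose $\theta$ is produced in response to the members $\theta_l$. Let $A=\bigcup_lA_{\theta_l}$ and $u=\max_ld(\theta,\theta_l)$. Fix any $\theta'\in\Theta$ and let $r=d(\theta,\theta')$. Optimality of $\theta$ and (5) give
$$F(\theta,A)-F(\theta',A)\le C(\sqrt\epsilon\,r+\epsilon).$$
Insert (1). By Lemma 1, $B(\theta,A)\le Cu^2$ and $|\tau_\theta^2-\tau_{\theta'}^2|\,|P(A)-k|\le Cru$. Hence
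$$\Psi(\theta)-\Psi(\theta')+\rho B(\theta',A)\le C\rho(u^2+ru)+C(\sqrt\epsilon\,r+\epsilon).$$
Lemma 1 also gives
$$cr\le\operatorname{dist}(A_\theta,A_{\theta'})\le Cu+\operatorname{dist}(A,A_{\theta'}),$$
so $B(\theta',A)\ge cr^2-Cu^2$. Absorbing both terms linear in $r$ by Young's inequality, we obtain
$$\Psi(\theta)-\Psi(\theta')+c\rho\,d(\theta,\theta')^2\le C\rho u^2+C\epsilon/\rho.\tag{8}$$

*The end of a sweep.* The last member of sweep $t$ responds to the other final members of that sweep, so $u^2\le C\mathbb D_t$. Use (8), the bound $\Psi(\theta)\ge\Psi^*$ and the triangle inequality. After every sweep $t\ge1$, for all $\theta'$,
$$\max_jd(\theta_j,\theta')^2\le C\Big(\mathbb D_t+\frac{\Psi(\theta')-\Psi^*}\rho+\frac\epsilon{\rho^2}\Big).\tag{9}$$
This proves (3).

*The final sweep.* Let $t\ge2$ be the stopping sweep. The stopping rule and Lemma 3 give $\mathbb D_{t-1}\le C(\mathbb D_t+\epsilon)$. Each retraining in sweep $t$ involves only final members of sweeps $t-1$ and $t$. By (9) with $\theta'=\theta^*$, each therefore has $u^2\le C(\mathbb D_t+\epsilon/\rho^2)$. Now (8) gives, for every $j$,
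$$\Psi(\theta_j)\le\Psi^*+C\rho\,\mathbb D_t+C\epsilon/\rho .$$
By Lemma 2,
$$\Psi(\bar v)\le\Psi^*-(1/8-C\rho)\,\mathbb D_t+C\epsilon/\rho.$$
Choosing $\rho_0$ with $C\rho_0\le1/16$ proves (2). ∎

### B.3 Proof of Theorem 3

Constants may now depend on $\rho$. They do not depend on $m$, because we apply Lemmas 1 and 3 to a single sharp set.

Multiplying $G$ by a constant leaves the sharp set unchanged, so $d_0$ alone does not control $d$. We first show that
$$d(v,v')\le C\big(d_0(v,v')+|\Psi(v)-\Psi(v')|\big).\tag{10}$$
Write $\Psi(v)=P(y-f)^2+\rho\tau_v^2H$, where
$$H=P\big[(y-f)^2h^{-2}\mathbf 1\{|y-f|>h\}\big]\ge k .$$
By (A2), the conditional expectation of this integrand given $x$ is Lipschitz in $(f,h)$. So $|\Delta H|\le Cd_0$, and therefore $\rho k|\Delta(\tau^2)|\le|\Delta\Psi|+Cd_0$. Since $G=\tau/h$, (10) follows.

Put $\alpha=1/m$, $A=A_{\theta_1}$, $r=d(\theta_1,\theta^*)$ and $u=d(\theta_1,\theta_m)$. By (6),
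$$0\le\Psi(\theta_1)-\Psi^*\le C(\sqrt\epsilon\,r+\epsilon).\tag{11}$$
For small $\epsilon$, (10) and (11) give $r\le C(d_0(\theta_1,\theta^*)+\epsilon)$. By Lemma 1, $B(\theta^*,A)\ge cr^2-C\epsilon$. Optimality of $\theta_m$, together with (5) and (1), then gives
$$F(\theta_m,A)\le\Psi^*-cr^2+C\big(\sqrt\epsilon(r+u)+\epsilon\big).\tag{12}$$

The ensemble is at distance $\alpha u$ from $\theta_1$. By (1) and Lemmas 1 and 2,
$$\Psi(\bar v)=F(\bar v,A)+\rho B(\bar v,A)\le(1-\alpha)\Psi(\theta_1)+\alpha F(\theta_m,A)-c\alpha(1-\alpha)u^2+C\alpha^2u^2 .$$
For $m\ge m_0$, the last two terms sum to at most $-c\alpha u^2$. Substituting (11) and (12),
$$\Psi(\bar v)-\Psi^*\le(C\sqrt\epsilon\,r-c\alpha r^2)+\alpha(C\sqrt\epsilon\,u-cu^2)+C\epsilon\le C\epsilon/\alpha.\qquad∎$$

## C Proofs of Theorems in Section 4

Write $a_j=a_{\theta_j}$ and $b_j=b_{\theta_j}$. Bars denote averages over the members, and $U(z)=\frac1m\sum_j(b_j-\bar b)^2$. For $\theta\in\Theta$, let
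$$H_\theta=\frac1m\sum_j\big[a_j-a_\theta+(q+\lambda b_{-j})(b_j-b_\theta)\big].$$
At an equilibrium, $P_nH_\theta\le0$. Completing the square gives
$$a_\theta+(q+\lambda b_{-j})b_\theta=\Lambda_\theta-\tfrac\lambda2(b_\theta-b_{-j})^2+\tfrac\lambda2b_{-j}^2 .$$
Since $b_{-j}=\bar b-(b_j-\bar b)/(m-1)$, it follows that
$$H_\theta=\bar\Lambda-\Lambda_\theta-\frac\lambda2\,\frac{m+1}{m-1}\,U+\frac\lambda2(b_\theta-\bar b)^2 .\tag{13}$$

### C.1 Proof of Theorem 4

Replacing one member changes its objective by exactly the change in
$$P_n\Big[\sum_j(a_j+qb_j)+\frac\lambda{m-1}\sum_{j<l}b_jb_l\Big].$$
The members thus play a potential game (Monderer and Shapley, 1996), and any minimizer of this potential over $\Theta^m$ is an equilibrium.

Apply $\mathbb E_{\theta\sim\pi}P_n$ to (13). We have $P_nU=V(\hat\pi)$ and $\mathbb E_\pi P_n(b_\theta-\bar b)^2\ge V(\pi)$, which gives the stated inequality.

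For tightness, take $m+1$ samples and view each $b$ as a vector. Let $b_j=\frac14\mathbf 1+te_j$ for $j\le m$ and a small $t>0$. Add two networks with sharpness vectors $\bar b\pm t'e_{m+1}$. Choose $t'$ so that the uniform distribution $\pi$ on these two has $V(\pi)=\frac{m+1}{m-1}V(\hat\pi)$. Choose the losses so that all $m+2$ networks have equal $P_n\Lambda$.

A best response then maximizes the distance from $b_{-j}$. Both added networks are exactly as far from $b_{-j}$ as $b_j$ is, and every other $b_l$ is closer. So the first $m$ networks form an equilibrium that attains the factor. ∎

### C.2 Proof of Theorem 5

For $t_1,\dots,t_m\in[0,1]$,
$$-\frac1\eta\log\Big(\frac1m\sum_je^{-\eta t_j}\Big)\le\bar t-\frac\eta6\operatorname{Var}_j(t_j).$$
Indeed, the second derivative of the log-moment generating function is a tilted variance, which is at least $e^{-1}\operatorname{Var}_j(t_j)$ on $[-1,0]$. Applying exp-concavity to the unperturbed and to the perturbed members gives
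$$a_E\le\bar a-\tfrac\eta6\operatorname{Var}_j(a_j),\qquad a_E+b_E\le\bar a+\bar b-\tfrac\eta6\operatorname{Var}_j(a_j+b_j).$$

Let $\psi(b)=qb+\lambda b^2/2$ and $w=\psi'(b_E)\in[\gamma,1-\gamma]$. Combine the two inequalities with weights $1-w$ and $w$, and use $(1-w)X^2+wY^2\ge w(1-w)(X-Y)^2$. By convexity of $\psi$,
$$\bar a+\psi(\bar b)-\Lambda_E\ge\bar a-a_E+w(\bar b-b_E)\ge\frac{\eta\gamma}{12}U .$$
Also $\bar\Lambda=\bar a+\psi(\bar b)+\lambda U/2$. With $\beta=\min(\eta\gamma/24,\lambda/2)$, identity (13) and the condition on $m$ give
$$H_\theta\ge\Lambda_E-\Lambda_\theta+\frac\beta m\sum_j(b_j-b_\theta)^2 .\tag{14}$$

Let $\theta$ minimize $P\Lambda_\theta$. The function $H_\theta$ is the average over pairs $j\ne l$ of
$$g=a_j-a_\theta+(q+\lambda b_l)(b_j-b_\theta).$$
There are at most $M^2$ possible functions $g$. Each has $|g|\le1$ and, by (4), $Pg^2\le2(1+K')P(b_j-b_\theta)^2$. By Bernstein's inequality, with probability at least $1-\delta$ they all satisfy
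$$Pg\le P_ng+\beta P(b_j-b_\theta)^2+C(1+K')\epsilon/\beta .$$
Average over the pairs, use $P_nH_\theta\le0$, and compare with the expectation of (14). This proves the risk bound.

It remains to treat the squared loss. It satisfies $\ell''\ge\frac12(\ell')^2$, so we may take $\eta=1/2$. To verify (4), fix $x$ and let $f^-,f^+$ be the extreme outputs over the perturbation ball. The output bias gives $|f-f^\pm|\ge\rho$. On each side of $(f^-+f^+)/2$,
$$4b_\theta(y)=2u(y-o),\qquad u=f-e,\quad o=(f+e)/2,$$
where $e\in\{f^-,f^+\}$. Thus $|u|\ge\rho$ and $|o|\le1$.

The breakpoints of two networks cut the line into at most three intervals, and one has conditional probability at least $1/3$. On it, $4\Delta b=2(\Delta u)y-2\Delta(uo)$. Conditioned on this interval, $y$ lies in $[-1,1]$ and has density at most $3\nu$, so its variance is at least $1/(108\nu^2)$. Hence
$$\mathbb E[(\Delta b)^2\mid x]\ge c\nu^{-2}\big(|\Delta u|+|\Delta(uo)|\big)^2 .$$
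Finally, $|\Delta o|\le(|\Delta u|+|\Delta(uo)|)/\rho$, $f=o+u/2$ and $|\Delta a|\le|\Delta f|$. Averaging over $x$ gives (4) with $K'=C\nu^2/\rho^2$. ∎
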